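# INVERSE AND IMPLICIT FUNCTION THEOREMS FOR COHERENTLY ORIENTED NONSMOOTH FUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We improve Gowda's inverse function theorem for $H$-differentiable functions in two ways. For compact perturbations of the identity in a Banach space, we remove the semicontinuity and compactness assumptions on the $H$-differentials. Each $H$-differential is assumed uniformly invertible, and the orientation is prescribed only on a dense set. For semismooth functions whose derivatives form a bounded, uniformly invertible set, we obtain inverse and implicit function theorems in arbitrary Banach spaces, with no compactness, Fredholm, or convexity assumption. Here coherent orientation becomes a condition on differences of nearly rank one, and the degree becomes a count of solutions. A similar condition on differences of nearly rank two makes the index hypothesis unnecessary.

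*Keywords:* $H$-differentiability; Semismooth; Coherent orientation; Degree; Baire category; Banach space

## 1 INTRODUCTION

This article concerns the invertibility of nonsmooth functions whose generalized derivatives are invertible but may have singular convex combinations. Clarke's inverse function theorem [5] does not apply to such functions. In $R^n$, convexity can be replaced by a common determinantal sign and a condition on the topological index; see Ref. [9] for piecewise affine functions and Ref. [22] for piecewise smooth ones. In 2004, Gowda [10, Theorem 2] unified these results. He showed that a function with an $H$-differential $T(x)$ at every point has a Lipschitzian, $H$-differentiable local inverse at $x^*$ if

- (G1) $f'(x)\in T(x)$ whenever $f'(x)$ exists,
- (G2) $T$ is compact valued and upper semicontinuous,
- (G3) the matrices in $T(x^*)$ have the same determinantal sign $\sigma=\pm1$, and
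- (G4) $\operatorname{index}(f,x^*)=\sigma$.

The inverse inherits semismoothness; see also Ref. [23]. Gowda's proof uses Rademacher's theorem and the Brouwer degree.

In $R^n$, geometric function theory provides further results. A locally Lipschitzian function whose Jacobian determinant is bounded below by a positive constant almost everywhere is open and discrete [20,25]. Cristea [6] treats weakly differentiable functions that preserve null sets and have nonnegative Jacobian almost everywhere. Kovalev and Onninen [16] replace the index condition by a spectral one. For everywhere differentiable functions, the derivative need not be continuous [2,24,27,28].

In Banach spaces, the nonsmooth theorems of Páles [21], Cibulka and Dontchev [4], and Jaramillo, Lajara and Madiedo [14] follow Clarke in requiring a convex set of invertible operators. Lakzian [18] uses nonexpansiveness conditions instead. We know of no earlier theorem that admits nonconvex, coherently oriented derivatives in general Banach spaces, where neither a determinant nor a degree is available.

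Our results are as follows.

(a) Let $f$ be a compact perturbation of the identity with a uniformly invertible $H$-differential at each point. Then (G2) can be dropped, and (G1) and (G3) can be replaced by a sign condition on a dense set (Theorem 1). The inverse is $H$-differentiable. It is Lipschitzian when the inverse operators have a common bound.

(b) Let $f$ be semismooth between arbitrary Banach spaces, with a bounded, uniformly invertible set of derivatives. Suppose that derivatives whose difference has nearly rank one are equally oriented. Then $f$ is open, and the number of solutions of $f(x)=y$ in an open set, counted with multiplicity, is locally constant away from the boundary values. Where this number is one, $f$ has a locally Lipschitzian semismooth inverse (Theorem 2). This orientation condition is the weakest condition on the set of derivatives that forces openness and is stable under small perturbations (Theorem 3).

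(c) Suppose, in addition, that the segments joining derivatives whose difference has nearly rank two are uniformly bounded below. Then $f$ is locally invertible, with no index hypothesis (Theorem 4).

Theorem 5 is the implicit function theorem corresponding to (b) and (c).

Piecewise affine functions motivate (b) and (c). Matrices on adjacent pieces differ by rank one, which is Hadamard's jump condition [1]. Once folds are excluded, invertibility is decided at the faces of codimension two, as in the work of Kuhn and Löwen [17] and Robinson [26]. A semismooth function has no faces. We use Baire's theorem to find a portion of its singular set that is almost annihilated by differences of derivatives. Category arguments are familiar in the theory of discrete open maps, and the flatness estimate is in the spirit of dimension reduction in geometric measure theory.

## 2 PRELIMINARIES

Throughout, $X$ and $Y$ are nonzero real Banach spaces, $\Omega\subseteq X$ is open, and $f:\Omega\to Y$ is continuous. Operators are bounded and linear, and $B(x,r)$ is an open ball. For a multivalued map $T$, we write $T(E)=\bigcup_{x\in E}T(x)$.

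A set of operators is *uniformly invertible* if its members are invertible and their inverses form a bounded set. It is *regular* if it is also bounded.

We say that $f$ is *open at* $x$ if it maps neighborhoods of $x$ onto neighborhoods of $f(x)$. It is a *local homeomorphism at* $x$ if it maps an open neighborhood of $x$ homeomorphically onto an open set.

### 2.1 *H*-differentials and Semismoothness

DEFINITION 1 *A nonempty set $T(x)$ of operators is an $H$-differential of $f$ at $x$ if*
$$\operatorname{dist}\big(f(u)-f(x),\,T(x)(u-x)\big)=o(\|u-x\|)\quad(u\to x).$$

In $R^n$, every $H$-differential in the sense of Refs. [10,11] has this property, and the two notions agree for compact sets. Compare Ioffe's prederivatives [13].

DEFINITION 2 *Let $T$ assign a nonempty set of operators to each point of $\Omega$. We call $f$ semismooth at $x$ with respect to $T$ if*
$$\sup_{A\in T(u)}\|f(u)-f(x)-A(u-x)\|=o(\|u-x\|)\quad(u\to x),$$
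*and semismooth on $\Omega$ if this holds for every $x\in\Omega$.*

This is also known as slant or Newton differentiability [3,12]. The sets $T(u)$ need not be $H$-differentials. Following John [15], we put
$$D^-f(x)=\liminf_{u\to x}\frac{\|f(u)-f(x)\|}{\|u-x\|},$$
and define $D^+f(x)$ by the upper limit. We use two elementary facts.

- If $\|Ah\|\ge m\|h\|$ for all $h$ and all $A$ in an $H$-differential at $x$, then $D^-f(x)\ge m$. The same holds if $f$ is semismooth at $x$ and the inequality holds for all $A\in T(\Omega)$.
- If $D^+f\le\lambda$ on a convex open set, then $f$ is $\lambda$-Lipschitzian there. In particular, a semismooth function with $T(\Omega)$ bounded is locally Lipschitzian.

The next computation is taken from Ref. [10].

PROPOSITION 1 *Let $f:U\to V$ be a homeomorphism between open sets, with inverse $g$, and suppose $D^-f>0$ on $U$. Let $T(U)$ consist of invertible operators, and put $R(v)=\{A^{-1}:A\in T(g(v))\}$.*

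(a) *If $T(u)$ is a uniformly invertible $H$-differential of $f$ at $u$, then $R(f(u))$ is an $H$-differential of $g$ at $f(u)$.*

(b) *If $D^-f\ge1/M$ on $U$, then $g$ is $M$-Lipschitzian on convex open subsets of $V$.*

(c) *If $T(U)$ is uniformly invertible and $f$ is semismooth at $u$ with respect to $T$, then $g$ is semismooth at $f(u)$ with respect to $R$.*

*Proof* Write $v=f(u)$ and $v'=f(u')$. Then $\|u'-u\|=O(\|v'-v\|)$ as $v'\to v$, and
$$g(v')-g(v)-A^{-1}(v'-v)=-A^{-1}[f(u')-f(u)-A(u'-u)].$$
This gives (a) and (c). In (b), we have $D^+g\le M$. ■

### 2.2 Some Properties of the Leray–Schauder Degree

We call $f:\Omega\to X$ a *compact field* if $I-f$ has relatively compact range. Locally, every continuous function from $R^n$ to $R^n$ is one. Let $G$ be a ball with $\overline G\subseteq\Omega$. We recall the following [19].

- The set $f(\partial G)$ is closed, and $\deg(f,G,\cdot)$ is locally constant on its complement. The degree is invariant under compact homotopies that avoid the given value on $\partial G$.
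- If $y\notin f(\partial G)$ and the solutions of $f(x)=y$ in $G$ are isolated, then they are finite in number and
$$\deg(f,G,y)=\sum_{x\in G,\ f(x)=y}\operatorname{index}(f,x).\tag{1}$$
- If $\operatorname{index}(f,x)\ne0$, then $f$ is open at $x$.
- An invertible operator $A$ with $I-A$ compact has a sign, $\operatorname{sgn}A=\operatorname{index}(A,0)=\pm1$. This sign is multiplicative and locally constant. It is the sign of $\det A$ when $I-A$ has finite rank.
- If $f$ has an invertible Fréchet derivative at $x$, then $\operatorname{index}(f,x)=\operatorname{sgn}f'(x)$.

### 2.3 Coherent Orientation in Banach Spaces

For $v\in Y$ and $\ell\in X^*$, let $v\otimes\ell$ be the operator $h\mapsto\ell(h)v$. For an invertible $A$, the determinant of $A^{-1}(A+v\otimes\ell)$ makes sense in any Banach space. It equals $1+\ell(A^{-1}v)$.

DEFINITION 3 *A regular set $\mathcal T$ is rank-one coherent if there is a $\delta>0$ such that*
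$$1+\ell(A^{-1}v)>0\quad\text{whenever } A,B\in\mathcal T\text{ and }\|B-A-v\otimes\ell\|<\delta.$$

Let $\alpha_k(D)$ denote the distance from $D$ to the operators of rank at most $k$. A regular set $\mathcal T$ has *property* $(S_k)$ if there are $\delta,m>0$ such that
$$\|((1-t)A+tB)h\|\ge m\|h\|\qquad(h\in X,\ 0\le t\le1)\tag{2}$$
for all $A,B\in\mathcal T$ with $\alpha_k(A-B)<\delta$. Clearly $(S_2)$ implies $(S_1)$. Each property passes, with smaller constants, to the $\gamma$-neighborhood of $\mathcal T$ when $\gamma$ is small.

PROPOSITION 2 *A regular set $\mathcal T$ is rank-one coherent if and only if it has property $(S_1)$. This is the case if $X=Y$ and the members of $\mathcal T$ are compact perturbations of the identity with a common sign.*

*Proof* Let $M$ bound the inverses. Write $Q=v\otimes\ell$ and $\tau=\ell(A^{-1}v)$.

Suppose that $\mathcal T$ is rank-one coherent; we may take $\delta\le1/(4M)$. If $\|B-A-Q\|<\delta$, then $\|(A+Q)^{-1}\|\le2M$ and $\tau>-1$. In the formula
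$$(A+tQ)^{-1}=A^{-1}-\frac{t}{1+t\tau}A^{-1}QA^{-1},$$
the scalar factor increases on $[0,1]$. Hence $(A+tQ)^{-1}$ is a convex combination of $A^{-1}$ and $(A+Q)^{-1}$, and its norm is at most $2M$. This gives (2) with $m=1/(4M)$.

Conversely, assume $(S_1)$ and $\|B-A-Q\|<\min\{\delta,m\}$. Then $A+tQ$ is injective for $0\le t\le1$. So $1+t\tau$ does not vanish on $[0,1]$, and $1+\tau>0$.

For the last assertion, let $\|B-A-Q\|<1/M$. The segment from $B$ to $A+Q$ consists of invertible operators. Thus $\operatorname{sgn}B=\operatorname{sgn}(A+Q)=\operatorname{sgn}A\cdot\operatorname{sgn}(1+\tau)$, and $1+\tau>0$. ■

### 2.4 A Continuation Result

The following is the method of continuity. A related deformation is used in Ref. [16].

PROPOSITION 3 *Let $f$ be semismooth with respect to $T$ on a ball $N$ about $x$, with $T(N)$ bounded. Suppose that $A$ is invertible and that (2) holds, with a fixed $m>0$, for every $B\in T(N)$. Then $f$ is a local homeomorphism at $x$.*

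*Proof* The function $f_t=(1-t)A+tf$ satisfies $D^-f_t\ge m$ on $N$, and $f-A$ is $\Lambda$-Lipschitzian on $N$ for some $\Lambda>0$.

Suppose that $f_t$ is a local homeomorphism at $x$. Its local inverse $g_t$, defined on a ball, is $(1/m)$-Lipschitzian. If $|s-t|\le m/(2\Lambda)$, then
$$f_s\circ g_t=I+(s-t)(f-A)\circ g_t$$
is the identity plus a contraction. It is therefore a homeomorphism onto an open set, and $f_s$ is a local homeomorphism at $x$. Finitely many such steps lead from $f_0=A$ to $f_1=f$. ■

### 2.5 A General Position Result

PROPOSITION 4 *For each $\kappa\in(0,1]$ there is an $\eta\in(0,1)$ with the following property. Let $k\in\{1,2\}$, and let $W$ be an open ball and $S$ a closed set in a Banach space. Suppose that for every $y\in S\cap W$ and $\rho>0$ there is an operator $D$, with values in some Banach space, such that*
$$\|D\|\le1,\qquad\alpha_k(D)\ge\kappa,\qquad\|D(z-y)\|\le\eta\rho\quad(z\in S\cap B(y,\rho)).\tag{3}$$
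*Then $W\setminus S$ is connected and dense in $W$. If $k=2$, it is simply connected.*

*Proof* Put $c=\kappa/16$, $a=c^6$, and $\eta=a^3/400$.

*Step 1* Let $D$ and $y$ be as in (3). Let $E$ be a subspace of the target of $D$ with $\dim E\le k$, and put $q(z)=\operatorname{dist}(D(z-y),E)$. We claim that every ball $B(p,s)$ contains a ball of radius $cs$ on which $q\ge cs$.

By Auerbach's lemma, there is a projection $P$ onto $E$ with $\|P\|\le2$. Then $\|w-Pw\|\le3\operatorname{dist}(w,E)$ for all $w$. Since $\|D-PD\|\ge\kappa$, some unit vector $e$ has $\operatorname{dist}(De,E)\ge\kappa/4$. Hence
$$q(p+se/2)+q(p-se/2)\ge\kappa s/4=4cs.$$
One of the two terms is at least $2cs$. As $q$ is 1-Lipschitzian, the claim follows.

*Step 2* We show that every continuous $\phi:[0,1]^k\to W$ is a uniform limit of continuous maps into $W\setminus S$.

Let $\rho$ be so small that the $2\rho$-neighborhood of the image of $\phi$ lies in $W$. Triangulate $[0,1]^k$ so that each vertex belongs to at most six $k$-simplices and $\operatorname{diam}\phi(\Delta)<\rho$ for every $k$-simplex $\Delta$. We shall choose a point $p_v\in B(\phi(v),\rho)$ for each vertex $v$. The piecewise affine map $\psi$ with these vertex values satisfies $\|\psi-\phi\|<2\rho$.

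Call $\Delta$ *active* if $\operatorname{dist}(\phi(\Delta),S)<2\rho$. If $\Delta$ is not active, then $\psi(\Delta)$ misses $S$. If it is active, pick $y_\Delta\in S$ at distance less than $2\rho$ from $\phi(\Delta)$. Then $\psi(\Delta)\subseteq B(y_\Delta,4\rho)$. Let $D_\Delta$ be given by (3) for the point $y_\Delta$ and the radius $4\rho$.

Choose the points $p_v$ one at a time. By at most six successive applications of Step 1, we can arrange the following for every active $\Delta$ containing $v$: the vector $D_\Delta(p_v-y_\Delta)$ has distance at least $a\rho$ from the span of the corresponding vectors at the earlier vertices of $\Delta$.

Fix an active simplex and call these vectors $w_0,\dots,w_k$, in order. Their norms are at most $4\rho$. For convex coefficients $\lambda_j$, put $s_j=\sum_{i\le j}\lambda_iw_i$. Then
$$a\rho\lambda_j\le\|s_j\|,\qquad\|s_{j-1}\|\le\|s_j\|+4\rho\lambda_j\le(5/a)\|s_j\|.$$
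Summing the resulting bounds on the $\lambda_j$ gives $\|s_k\|\ge a^3\rho/75>4\eta\rho$. By (3), $\psi(\Delta)$ misses $S$.

*Step 3* Constant maps $\phi$ give density. To join two points of the open set $W\setminus S$, approximate the segment between them and add two short segments at the ends. If $k=2$, extend a given loop in $W\setminus S$ to a map of the square into $W$, and approximate this map. For a close approximation, the new boundary loop is linearly homotopic to the given one in $W\setminus S$. Thus the given loop is contractible there. ■

### 2.6 The Singular Set of a Semismooth Function

PROPOSITION 5 *Let $f$ be semismooth on $\Omega$ with respect to $T$, where $T(\Omega)$ is regular and has property $(S_k)$, $k\in\{1,2\}$. Let $F\ne\emptyset$ be relatively closed in $\Omega$, and suppose that $f$ is a local homeomorphism at no point of $F$. Then there is an open set $O\subseteq\Omega$ meeting $F$ such that the following hold whenever $x_0\in F\cap O$ and $G=B(x_0,r)$ has its closure in $O$. Here $m$ is the constant in (2).*

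(a) *$\|f(u)-f(x)\|\ge(m/2)\|u-x\|$ for $x\in F\cap\overline G$ and $u\in\overline G$.*

(b) *The set $S=f(F\cap\overline G)$ is closed, and the ball $V=B(f(x_0),mr/2)$ misses $f(\partial G)$. The set $V\setminus S$ is connected and dense in $V$, and it is simply connected if $k=2$.*

(c) *For each ball $G'\subseteq G$, the set $G'\setminus F$ is connected and dense in $G'$.*

*Proof* Let $L$ bound $T(\Omega)$. By (2) with $A=B$, we have $m\le L$ and $\|A^{-1}\|\le1/m$ on $T(\Omega)$. Take $\eta$ from Proposition 4 for $\kappa=\min\{1,m\delta/(2L^2)\}$, and put $\varepsilon=\eta m/3$.

*Step 1* Let $F_j$ be the set of $x\in F$ such that
$$\|f(u)-f(x)-A(u-x)\|\le\varepsilon\|u-x\|\qquad(A\in T(u))\tag{4}$$
for all $u\in\Omega\cap B(x,1/j)$. These sets cover $F$. They are closed in $F$, because $f$ is continuous and $T(u)$ does not depend on $x$.

Baire's theorem gives a $j$ and a ball $O\subseteq\Omega$ of diameter less than $1/j$ with $\emptyset\ne F\cap O\subseteq F_j$. Thus (4) holds for all $x\in F\cap O$ and $u\in O$. This proves (a). It follows from (a) that $S$ is closed and that $V$ misses $f(\partial G)$. In particular, $S\cap V\subseteq f(F\cap G)$.

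*Step 2* Fix $x\in F\cap G$, $A_0\in T(x)$, and $\rho>0$. Put $s=\min\{\rho,\rho/m\}$. There exist $u\in G\cap B(x,s)$ and $A\in T(u)$ with
$$\alpha_k(A-A_0)\ge\delta.$$
Otherwise $(S_k)$ and Proposition 3 would make $f$ a local homeomorphism at $x$.

Let $x'\in F\cap\overline G$, and put $h=x'-x$ and $w=f(x')-f(x)$. Inequality (4) at the point $x$, with base point $x'$, gives $\|w-A_0h\|\le\varepsilon\|h\|$. Using (4) at the point $u$, with the base points $x$ and $x'$, we get $\|w-Ah\|\le\varepsilon(\|h\|+2s)$. Therefore
$$\|(A-A_0)h\|\le2\varepsilon(\|h\|+s),\qquad\|(A^{-1}-A_0^{-1})w\|\le\frac{2\varepsilon}{m}(\|h\|+s).\tag{5}$$

*Step 3* The operators
$$D_1=\frac{A-A_0}{2L},\qquad D_2=\frac m2\,(A^{-1}-A_0^{-1})$$
have norm at most one. Since $A_0-A=A(A^{-1}-A_0^{-1})A_0$, both satisfy $\alpha_k\ge\kappa$.

If $\|h\|<\rho$, then (5) gives $\|D_1h\|\le2\varepsilon\rho/L\le\eta\rho$. If $\|w\|<\rho$, then $\|h\|\le2\rho/m$ by (a), and (5) gives $\|D_2w\|\le3\varepsilon\rho/m=\eta\rho$. Hence Proposition 4 applies to $F\cap\overline G$ in $G'$ and to $S$ in $V$. ■

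### 2.7 Counting Solutions

Let $N(y,E)$ be the number of solutions of $f(x)=y$ in $E\cap\Omega$. The *multiplicity* of $f$ at $x$ is
$$\mu(x)=\inf_{r>0}\,\sup_y N(y,B(x,r))\in\{1,2,\dots,\infty\}.$$
Thus $\mu(x)=1$ means that $f$ is one-to-one near $x$.

We call $(G,V)$ an *admissible pair* if $G$ is open, $\overline G\subseteq\Omega$, and $V\subseteq Y$ is a nonempty connected open set missing $f(\partial G)$. For such a pair, put
$$U=G\cap f^{-1}(V),\qquad d(y)=\sum_{x\in G,\ f(x)=y}\mu(x)\quad(y\in V).$$

A point $x$ is *ordinary* if $f$ is open at $x$ and, for every $r>0$ and every integer $k\le\mu(x)$, the set $\{y:N(y,B(x,r))\ge k\}$ is dense in some neighborhood of $f(x)$.

PROPOSITION 6 *Let $(G,V)$ be admissible. Suppose that $D^-f\ge m>0$ on $U$ and that all points of $U$ are ordinary. Then $d(\cdot)$ has a constant value $d\in\{0,1,\dots,\infty\}$ on $V$. For every integer $k\le d$, the set $V_k=\{y\in V:N(y,G)\ge k\}$ is open and dense in $V$.*

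*Proof* *Step 1* Suppose that $x\in U$ and that the segment from $f(x)$ to $y\ne f(x)$ lies in $V$. We claim that $f(x')=y$ for some $x'\in U$ with $\|x'-x\|\le\lambda:=2\|y-f(x)\|/m$.

We use the ordering argument behind Ekeland's principle [7]. Put $y_t=(1-t)f(x)+ty$. Order the complete set $\{(u,t)\in\overline G\times[0,1]:f(u)=y_t\}$ by
$$(u,t)\preceq(u',t')\iff\|u'-u\|\le\lambda(t'-t).$$
Every chain is a Cauchy net, and its limit is an upper bound. So there is a maximal element $(u,t)\succeq(x,0)$, and $u\in U$ by admissibility. If $t<1$, then openness at $u$ and $D^-f(u)>m/2$ produce a larger element. Hence $t=1$, and we take $x'=u$.

*Step 2* Fix an integer $k\ge1$. Since $f$ is open on $U$, the set $V_k$ is open.

Suppose $d(y)\ge k$. Choose finitely many distinct solutions $x_j\in G$ of $f(x)=y$, positive integers $k_j\le\mu(x_j)$ with sum $k$, and disjoint balls $B_j\subseteq U$ about the $x_j$. The sets $\{N(\cdot,B_j)\ge k_j\}$ are open and dense near $y$. So is their intersection. Thus $V_k$ is dense in a neighborhood of $y$.

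Suppose $d(y)<k$. Then there are finitely many solutions $x_j\in G$, possibly none. Choose balls $B_j$ about them with $N(\cdot,B_j)\le\mu(x_j)$. By Step 1, if $y'$ is close to $y$, every solution of $f(x)=y'$ in $G$ lies in some $B_j$. Hence $N(y',G)\le d(y)<k$, and $V_k$ misses a neighborhood of $y$.

It follows that $\{d(\cdot)\ge k\}$ and $\{d(\cdot)<k\}$ are both open. Since $V$ is connected, both assertions follow. ■

## 3 INVERSE FUNCTION THEOREM FOR *H*-DIFFERENTIABLE FUNCTIONS

THEOREM 1 *Let $f:\Omega\to X$ be a compact field with a uniformly invertible $H$-differential $T(x)$ at each $x\in\Omega$; the bound on the inverses may depend on $x$. Let $x^*\in\Omega$ and $\sigma\in\{1,-1\}$, and suppose that*

(i) *$\sigma\operatorname{index}(f,x)>0$ for all $x$ in a dense subset of $\Omega$, and*

(ii) *$\operatorname{index}(f,x^*)=\sigma$.*

*Then the following hold.*

(a) *$\sigma\operatorname{index}(f,x)>0$ for every $x\in\Omega$, and $f$ is open.*

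(b) *$f$ maps an open neighborhood $U$ of $x^*$ homeomorphically onto a ball $V$.*

(c) *The inverse $g$ has the $H$-differential $R(v)=\{A^{-1}:A\in T(g(v))\}$ at each $v\in V$.*

(d) *If $\|A^{-1}\|\le M$ on $T(U)$, then $g$ is $M$-Lipschitzian. In this case, if $f$ is semismooth at $u\in U$ with respect to $T$, then $g$ is semismooth at $f(u)$ with respect to $R$.*

*Remark* The inequality in (i) holds at $x$ if $f'(x)$ exists, is invertible, and has sign $\sigma$. It also holds if $T(x)$ is convex and contains an operator $A$ with $I-A$ compact and $\operatorname{sgn}A=\sigma$. In that case the homotopy $(1-t)(f(u)-f(x))+tA(u-x)$ has no zeros for $u\ne x$ near $x$.

*Proof* Since $D^-f>0$, every $x$ is an isolated solution of $f(u)=f(x)$. So all indices are defined.

*Step 1* Suppose that $Z=\{x:\sigma\operatorname{index}(f,x)\le0\}$ is nonempty, and let $F$ be its closure in $\Omega$. The sets
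$$F_j=\{x\in F:f(u)\ne f(x)\text{ whenever }u\in\Omega,\ 0<\|u-x\|\le1/j\}$$
cover $F$. By Baire's theorem, some $F_j$ is dense in a nonempty relatively open subset of $F$.

We can therefore choose $x_0\in F_j$ and $G=B(x_0,r)$ such that $r\le1/(2j)$, $\overline G\subseteq\Omega$, and $F_j\cap G$ is dense in $F\cap G$. Each $x\in F_j\cap G$ is then the only solution of $f(u)=f(x)$ in $\overline G$. Let $V_0$ be a ball about $f(x_0)$ missing $f(\partial G)$. Put $U_0=G\cap f^{-1}(V_0)$, and let $d_0$ be the value of $\deg(f,G,\cdot)$ on $V_0$.

*Step 2* We claim that
$$x\in F\cap U_0,\quad u\in G\setminus\{x\},\quad f(u)=f(x)\quad\Longrightarrow\quad\operatorname{index}(f,u)=0.\tag{6}$$
If not, $f$ is open at $u$. For $x'\in F_j$ close to $x$, the value $f(x')$ then has a second preimage near $u$, contrary to Step 1.

By (1) and (6), $\operatorname{index}(f,x)=d_0$ for all $x\in F\cap U_0$. Since $U_0$ meets $Z$, we obtain $\sigma d_0\le0$.

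*Step 3* By (i), some $w\in U_0$ has $\sigma\operatorname{index}(f,w)>0$. By Step 2, $w\notin F$. By (6), no solution of $f(x)=f(w)$ in $G$ belongs to $F$. All these solutions thus have indices of sign $\sigma$, and (1) gives $\sigma d_0>0$. This contradiction proves (a).

*Step 4* Now take a ball $G$ about $x^*$, with $\overline G\subseteq\Omega$, whose closure contains no other solution of $f(x)=f(x^*)$. Let $V$ be a ball about $f(x^*)$ missing $f(\partial G)$. By (ii), the degree on $V$ is $\sigma$. By (a) and (1), each point of $V$ has exactly one preimage in $G$. As $f$ is open, (b) holds with $U=G\cap f^{-1}(V)$. Proposition 1 gives (c) and (d). ■

*Remarks* Under (G1)–(G4), $f$ is locally Lipschitzian, and the matrices in $T(x)$ for $x$ near $x^*$ form a regular set with sign $\sigma$. Rademacher's theorem then gives (i) near $x^*$. So Theorem 1 contains Gowda's result as stated in the introduction. It also applies at the origin to $(x_1,\,x_2+x_1\sin(1/x_1))$, which is not locally Lipschitzian and has no $H$-differential map satisfying (G2).

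The proof of (a) and (b) uses $T$ only to isolate solutions. These two conclusions therefore hold for every compact field with discrete fibers that satisfies (i) and (ii).

## 4 INVERSE FUNCTION THEOREMS FOR SEMISMOOTH FUNCTIONS

From here on, no compactness is assumed. We use the notation of Section 2.7.

THEOREM 2 *Let $f:\Omega\to Y$ be semismooth on $\Omega$ with respect to $T$. Suppose that $T(\Omega)$ is regular and rank-one coherent, with inverses bounded by $M$. Let $(G,V)$ be an admissible pair. Then the following hold.*

(a) *$f$ is open on $\Omega$.*

(b) *$d(\cdot)$ has a constant value $d\in\{0,1,\dots,\infty\}$ on $V$. For each integer $k\le d$, the points of $V$ with at least $k$ preimages in $G$ form a dense open subset of $V$.*

(c) *If $d=1$, then $f:U\to V$ is a homeomorphism. Its inverse $g$ is $M$-Lipschitzian on convex open subsets of $V$, and semismooth with respect to $R(v)=\{A^{-1}:A\in T(g(v))\}$.*

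(d) *We have $d=1$ if some point of $V$ has exactly one preimage in $G$ and $f$ is one-to-one near that preimage. We also have $d=1$ if every point of some nonempty open subset of $V$ has exactly one preimage in $G$.*

*Remark* Since $D^-f(x^*)>0$, a small ball $G$ about any $x^*\in\Omega$ and a suitable ball $V$ about $f(x^*)$ form an admissible pair. The condition $d=1$ then takes the place of (G4).

To compare the two, let $X=Y=R^n$ and assume (G1)–(G3). Almost every $y\in V$ has only points of differentiability as preimages, so $N(y,G)=|\operatorname{index}(f,x^*)|$ almost everywhere. By (b), $d=|\operatorname{index}(f,x^*)|$.

*Proof* By Proposition 2, $T(\Omega)$ has property $(S_1)$. We first show that every point of $\Omega$ is ordinary.

*Step 1* Suppose not, and let $F$ be the closure in $\Omega$ of the set of points that are not ordinary. The points where $f$ is a local homeomorphism are ordinary and form an open set. So none of them lies in $F$, and Proposition 5 applies with $k=1$.

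Let $O$ be the open set it provides, and fix any $x_0\in F\cap O$. Write $G_0$, $V_0$, $S$ for corresponding sets $G$, $V$, $S$ in that proposition.

*Step 2* The boundary of $G_0\setminus F$ lies in $\partial G_0\cup(F\cap\overline{G_0})$, and $V_0\setminus S$ is connected. Hence $(G_0\setminus F,\,V_0\setminus S)$ is admissible. Points outside $F$ are ordinary, so Proposition 6 gives a constant $d_0$ for this pair.

By Proposition 5(c), there is a $u\in G_0\setminus F$ with $f(u)\in V_0$. By Proposition 5(a), $f(u)\notin S$. Thus $d_0\ge1$. Again by Proposition 5(a), each point of $S\cap V_0$ has exactly one preimage in $G_0$. Consequently
$$1\le N(y,G_0)\le d_0\qquad(y\in V_0).\tag{7}$$
Also, for each integer $k\le d_0$, the set $\{N(\cdot,G_0)\ge k\}$ is dense in $V_0\setminus S$, and hence in $V_0$.

*Step 3* By Proposition 5(a), all preimages of $y$ in $G_0$ lie within $2\|y-f(x_0)\|/m$ of $x_0$. The lower bound in (7) now shows that $f$ is open at $x_0$. The upper bound gives $\mu(x_0)\le d_0$. Together with the density statement of Step 2, this shows that $x_0$ is ordinary.

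Since $x_0\in F\cap O$ was arbitrary, all points of the open set $O$ are ordinary. This contradicts $F\cap O\ne\emptyset$.

*Step 4* Every point being ordinary, we have (a), and Proposition 6 gives (b). If $d=1$, then $f:U\to V$ is a continuous open bijection, and Proposition 1 gives (c). In the first case of (d), $d(y)=1$ at the given point. In the second case, $d\ge1$, and (b) excludes $d\ge2$. ■

Taking $G=X$ and $V=Y$, we extend the global theory of coherently oriented piecewise affine functions [9,17].

COROLLARY 1 (Global inverse function theorem) *Let $f:X\to Y$ be semismooth on $X$ with respect to $T$, with $T(X)$ regular and rank-one coherent. Then $f$ is open and onto. If $f(x)=y$ has a unique solution for every $y$ in some nonempty open set, then $f$ is a bijection with a Lipschitzian semismooth inverse.*

It is natural to ask whether rank-one coherence can be relaxed. The next result shows that, as a stable condition on the set of derivatives, it cannot.

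THEOREM 3 *A regular set $\mathcal T$ is rank-one coherent if and only if there is a $\gamma>0$ with the following property: every $f$ that is semismooth on an open set $\Omega$, with $T(\Omega)$ contained in the $\gamma$-neighborhood of $\mathcal T$, is open.*

*Proof* If $\mathcal T$ is rank-one coherent, so is its $\gamma$-neighborhood for small $\gamma$, by Proposition 2. Theorem 2(a) then applies.

Otherwise, for each $\gamma>0$ there are $A,B\in\mathcal T$ and $v\otimes\ell$ with $\|B-A-v\otimes\ell\|<\gamma$ and $\tau=\ell(A^{-1}v)\le-1$. Put
$$f(x)=Ax+\max\{\ell(x),0\}\,v.$$
This function is semismooth, with $T(x)=\{A+v\otimes\ell\}$ for $\ell(x)>0$ and $T(x)=\{A\}$ elsewhere. We have $\ell\ne0$ and $\ell(A^{-1}f(x))=\ell(x)+\tau\max\{\ell(x),0\}\le0$ for all $x$. So $f$ is not open at $0$. ■

We now remove the condition $d=1$.

THEOREM 4 *Let $f:\Omega\to Y$ be semismooth on $\Omega$ with respect to $T$. If $T(\Omega)$ is regular and has property $(S_2)$, then $f$ has a Lipschitzian semismooth local inverse at every point. If also $\Omega=X$, then $f$ is a homeomorphism onto $Y$.*

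*Proof* Let $F$ be the relatively closed set of points where $f$ is not a local homeomorphism, and suppose $F\ne\emptyset$. Take $x_0$, $G$, $V$, $S$ from Proposition 5 with $k=2$. The open set $U_0=G\cap f^{-1}(V\setminus S)$ misses $F$, so $f:U_0\to V\setminus S$ is a local homeomorphism.

*Step 1* Every Lipschitzian path in $V\setminus S$ lifts to $U_0$, starting from any preimage of its initial point. Indeed, a lift defined on $[0,b)$ is Lipschitzian, because $D^-f\ge m$. So it has a limit in $\overline G$. The image of this limit lies in $V\setminus S$. Hence the limit lies in $U_0$, and the lift can be continued.

*Step 2* Choose a ball $G'\subseteq G$ about $x_0$ with $f(G')\subseteq V$. Suppose that $x_1\ne x_2$ in $G'$ have the same image. By Proposition 5(a), neither belongs to $F$. By Proposition 5(c), a polygonal path $\beta$ joins them in $G'\setminus F$. By Proposition 5(a) again, $f\circ\beta$ is a Lipschitzian loop in $V\setminus S$.

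This open set is simply connected, so the loop contracts in it with its base point fixed. By polygonal approximation, we may take all loops of the homotopy to be Lipschitzian. By Step 1, they all lift from $x_1$.

For a local homeomorphism between Hausdorff spaces, if all paths of a homotopy with fixed ends lift from a given point, then the lifts have the same end point [8, Theorem 4.10]. The lift of $f\circ\beta$ ends at $x_2$, and that of the constant loop ends at $x_1$. This is a contradiction.

*Step 3* Thus $f$ is one-to-one on $G'$. It is open by Proposition 2 and Theorem 2(a). This contradicts $x_0\in F$, so $F=\emptyset$. Proposition 1 gives the properties of the local inverses. The last assertion follows from John's theorem [15]: a local homeomorphism $f:X\to Y$ with $D^-f\ge m>0$ is a homeomorphism onto $Y$. ■

*Remark* The planar map $z\mapsto z^2/|z|$ is semismooth and has Jacobian determinant $2$ off the origin, but it is two-to-one near $0$. So the condition $d=1$ is needed in Theorem 2(c), and $(S_2)$ cannot be replaced by $(S_1)$ in Theorem 4.

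*Example* The following explicitly invertible map shows that $(S_2)$ allows noncompact differences and singular convex combinations. Regard an infinite-dimensional complex Hilbert space as a real space, and let $P\ne0,I$ be a complex-linear orthogonal projection. Put $s(x)=\|Px\|^2/\|x\|^2$, $c=\tfrac12+3\pi i$, and
$$f(x)=e^{cs(x)}x,\qquad f(0)=0.$$
By homogeneity, $f$ is semismooth with $T(x)=\{f'(x)\}$ for $x\ne0$ and $T(0)=\{I\}$. Both $I$ and $-e^{1/2}I$ occur as derivatives arbitrarily near $0$, so the convex hull of the nearby derivatives contains the zero operator.

For a unit vector $x$,
$$f'(x)=e^{cs(x)}(I+cx\otimes\ell_x),\qquad\ell_x(h)=2\operatorname{Re}\langle(P-s(x))x,h\rangle .$$
Since $\ell_x(cx)=0$, these operators form a regular set. If $x,y$ are unit vectors and $\alpha_2(f'(x)-f'(y))<\delta$, then $|e^{cs(x)}-e^{cs(y)}|<\delta$, so $|s(x)-s(y)|<2\delta$. Up to an error $O(\delta)$, the segment between the two derivatives consists of the operators
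$$e^{cs(x)}\big(I+(1-t)\,cx\otimes\ell_x+t\,cy\otimes\ell_y\big).$$
The operator in parentheses has determinant
$$1-t(1-t)\ell_x(cy)\ell_y(cx)\ge1-(\operatorname{Re}c)^2-O(\delta)=\tfrac34-O(\delta).$$
Cramer's rule now gives $(S_2)$.

## 5 IMPLICIT FUNCTION THEOREM

Let $Z$ be a Banach space, and give products the maximum norm. We write an operator from $X\times Z$ to $Y$ as $A=[A_x\ \ A_z]$.

THEOREM 5 *Let $f$ be semismooth with respect to $T$ on an open set $\mathcal D\subseteq X\times Z$, with values in $Y$ and with $T(\mathcal D)$ bounded. Suppose that*

(a) *$f(x^*,z^*)=0$,*

(b) *the set $\{A_x:A\in T(\mathcal D)\}$ is regular and rank-one coherent, and*

(c) *the function $h=f(\cdot,z^*)$ is one-to-one near $x^*$.*

*Then there are open neighborhoods $U$ of $(x^*,z^*)$ and $W$ of $z^*$ such that, for each $z\in W$, exactly one point $x=g(z)$ satisfies $(x,z)\in U$ and $f(x,z)=0$. The function $g$ is Lipschitzian, and it is semismooth with respect to*
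$$T_g(z)=\{-A_x^{-1}A_z:A\in T(g(z),z)\}.$$
*Condition (c) holds automatically if the set in (b) has property $(S_2)$.*

*Proof* The function $\Phi(x,z)=(f(x,z),z)$ is semismooth with respect to the operators
$$\widehat A=\begin{bmatrix}A_x&A_z\\0&I\end{bmatrix},\qquad A\in T(x,z).$$
These form a regular set, and $\alpha_1(A_x-B_x)\le\alpha_1(\widehat A-\widehat B)$. Let $L$ bound $T(\mathcal D)$, and let $m$ be the constant in (2) for the set in (b). If $C_x$ is bounded below by $m'>0$ and $\|C_z\|\le L$, then $\widehat C$ is bounded below by $\min\{1,m'/(1+L)\}$. Hence the operators $\widehat A$ have property $(S_1)$, and Theorem 2 applies to $\Phi$.

Choose an admissible pair of balls $G$ about $(x^*,z^*)$ and $V$ about $(0,z^*)$, such that $h$ is one-to-one on the slice $z=z^*$ of $G$. Put $U=G\cap\Phi^{-1}(V)$. For $(x_0,z^*)\in U$, the value $\Phi(x_0,z^*)$ has exactly one preimage in $G$. By Theorem 2(d), it suffices to find one such point at which $\Phi$ is a local homeomorphism.

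Apply the category argument of Proposition 5, Step 1, to the slice $z=z^*$ of $U$, with $\varepsilon=m/12$. We obtain $(x_0,z^*)\in U$ and $r>0$ such that (4) holds for all base points $(x,z^*)$ with $\|x-x_0\|\le r$ and all $u$ in the ball $N=B((x_0,z^*),r)\subseteq U$. Using two base points, we get
$$\|h(x_0+e)-h(x_0)-A_xe\|\le3\varepsilon r\qquad(\|e\|=r,\ A\in T(N)).$$
So $\|A_x-B_x\|\le6\varepsilon=m/2$ for $A,B\in T(N)$. The segments between these partial operators are therefore bounded below by $m/2$. Proposition 3 shows that $\Phi$ is a local homeomorphism at $(x_0,z^*)$.

Thus $\Phi:U\to V$ has a Lipschitzian inverse, semismooth with respect to the operators $\widehat A^{-1}$. Put $W=\{z:(0,z)\in V\}$, and let $g(z)$ be the first component of $\Phi^{-1}(0,z)$. The upper right block of $\widehat A^{-1}$ is $-A_x^{-1}A_z$, which gives $T_g$. The last assertion is Theorem 4 applied to $h$. ■

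## 6 CONCLUSION

For compact fields with uniformly invertible $H$-differentials, local inversion requires only the index condition and an orientation on a dense set. For semismooth functions with a regular set of derivatives, compactness is unnecessary: a condition on rank-one differences gives openness and a constant solution count, and a condition on rank-two differences gives local invertibility. We have not obtained a theorem for functions that are merely $H$-differentiable and are not compact fields, since the estimate (5) depends on semismoothness.

## References

[1] J.M. Ball and R.D. James (1987). Fine phase mixtures as minimizers of energy. *Arch. Rational Mech. Anal.*, **100**, 13–52.

[2] A.V. Černavskii (1964). Finite-to-one open mappings of manifolds. *Mat. Sbornik*, **65**, 357–369.

[3] X. Chen, Z. Nashed and L. Qi (2000). Smoothing methods and semismooth methods for nondifferentiable operator equations. *SIAM J. Numer. Anal.*, **38**, 1200–1216.

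[4] R. Cibulka and A.L. Dontchev (2016). A nonsmooth Robinson's inverse function theorem in Banach spaces. *Math. Program.*, **156**, 257–270.

[5] F.H. Clarke (1976). On the inverse function theorem. *Pacific J. Math.*, **64**, 97–102.

[6] M. Cristea (2003). A note on the local injectivity of weakly differentiable mappings having constant Jacobian sign. *Math. Scand.*, **93**, 91–98.

[7] I. Ekeland (1974). On the variational principle. *J. Math. Anal. Appl.*, **47**, 324–353.

[8] O. Forster (1981). *Lectures on Riemann Surfaces*. Springer, New York.

[9] M.S. Gowda (1996). An analysis of zero set and global error bound properties of a piecewise affine function via its recession function. *SIAM J. Matrix Anal. Appl.*, **17**, 594–609.

[10] M.S. Gowda (2004). Inverse and implicit function theorems for $H$-differentiable and semismooth functions. *Optim. Methods Softw.*, **19**, 443–461.

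[11] M.S. Gowda and G. Ravindran (2000). Algebraic univalence theorems for nonsmooth functions. *J. Math. Anal. Appl.*, **252**, 917–935.

[12] M. Hintermüller, K. Ito and K. Kunisch (2002). The primal-dual active set strategy as a semismooth Newton method. *SIAM J. Optim.*, **13**, 865–888.

[13] A.D. Ioffe (1981). Nonsmooth analysis: differential calculus of nondifferentiable mappings. *Trans. Amer. Math. Soc.*, **266**, 1–56.

[14] J.A. Jaramillo, S. Lajara and Ó. Madiedo (2017). Inversion of nonsmooth maps between Banach spaces. arXiv:1712.00565.

[15] F. John (1968). On quasi-isometric mappings, I. *Comm. Pure Appl. Math.*, **21**, 77–110.

[16] L.V. Kovalev and J. Onninen (2008). On invertibility of Sobolev mappings. arXiv:0812.2350.

[17] D. Kuhn and R. Löwen (1987). Piecewise affine bijections of $R^n$, and the equation $Sx^+-Tx^-=y$. *Linear Algebra Appl.*, **96**, 109–129.

[18] S. Lakzian (2026). A generalization of the inverse mapping theorem in infinite dimensions. arXiv:2604.10002.

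[19] N.G. Lloyd (1978). *Degree Theory*. Cambridge University Press, Cambridge.

[20] O. Martio and J. Väisälä (1988). Elliptic equations and maps of bounded length distortion. *Math. Ann.*, **282**, 423–443.

[21] Z. Páles (1997). Inverse and implicit function theorems for nonsmooth maps in Banach spaces. *J. Math. Anal. Appl.*, **209**, 202–220.

[22] J.-S. Pang and D. Ralph (1996). Piecewise smoothness, local invertibility, and parametric analysis of normal maps. *Math. Oper. Res.*, **21**, 401–426.

[23] J.-S. Pang, D. Sun and J. Sun (2003). Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems. *Math. Oper. Res.*, **28**, 39–63.

[24] S. Rădulescu and M. Rădulescu (1989). Local inversion theorems without assuming continuous differentiability. *J. Math. Anal. Appl.*, **138**, 581–590.

[25] Yu.G. Reshetnyak (1989). *Space Mappings with Bounded Distortion*. American Mathematical Society, Providence.

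[26] S.M. Robinson (1992). Normal maps induced by linear transformations. *Math. Oper. Res.*, **17**, 691–714.

[27] J. Saint Raymond (2002). Local inversion for differentiable functions and the Darboux property. *Mathematika*, **49**, 141–158.

[28] J. Väisälä (1966). Discrete open mappings on manifolds. *Ann. Acad. Sci. Fenn. Ser. A I*, No. 392.
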